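\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage[T1]{fontenc}
\usepackage{hyperref}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\ii}{\mathrm i}

\begin{document}

\title{Storage Capacity of Synfire Chains in QIF Networks: A Sharp $N/\log N$ Law for Sparse Patterns and Weak Lorentzian Heterogeneity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Storage Capacity of Synfire Chains in QIF Networks}
\institute{}
\maketitle

\begin{abstract}
Networks of quadratic integrate-and-fire (QIF) neurons with a temporally asymmetric Hebbian rule replay stored sequences, and for disjoint patterns they obey exact firing-rate equations (FREs).
We ask how many overlapping random patterns such a network can hold.
We study the spiking network itself, with $N\to\infty$ neurons, suprathreshold sequential coupling and balanced global inhibition.
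For a small coding level $f$ and Lorentzian excitabilities whose width $\Delta$ is a power of $f$ with $\Delta\ll f$, we prove that among loads of at most $N$ patterns recall has a threshold proportional to $N/(\Delta\log(1/f)\log N)$.
The constant is explicit and sharp as $f\to0$.
Below the threshold, synchronous volleys propagate for any fixed number of steps without noise, and through the entire sequence, polynomially many times, with weak Cauchy noise.
Above it, no initial state yields sparse activity.
If the heterogeneity is replaced by Cauchy noise of the same width, the FREs do not change, but the network recalls $N/(f\log^{11}(1/f))$ patterns.
Networks with identical exact FREs can therefore have capacities of different orders in $N$.
\end{abstract}

\section{Introduction}
\label{sec:intro}
Synfire chains explain precisely timed activity by letting each pool of neurons ignite the next \cite{abeles,diesmann}.
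If the pools are disjoint and each contains a fraction $f$ of the neurons, a chain has at most $1/f$ links.
Longer sequences must reuse neurons, and every added link then disturbs all the others.

How long the chain can become is an old question.
It has been studied by signal-to-noise arguments, mean-field theory and simulation \cite{bienenstock,herrmann,aviel,trengove}.
Statistical mechanics gives detailed predictions for binary and rate units \cite{during,gillett,mishima}, and rigorous bounds exist for units updated by a common clock \cite{murer}.
For recurrent spiking networks in continuous time, stable storage of long sequences has been demonstrated numerically \cite{trengove,aguettaz}.
A proof has to control spike timing together with the feedback of errors through the same synapses, over as many steps as there are patterns.

Shimizu and Toyoizumi \cite{shimizu} recently proposed a minimal setting for spiking sequences: quadratic integrate-and-fire (QIF) neurons with Lorentzian excitabilities, coupled by instantaneous pulses through a temporally asymmetric Hebbian (TAH) rule.
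For disjoint patterns they obtained exact firing-rate equations (FREs) by the method of \cite{montbrio}.
Their simulations showed that short chains survive pattern overlap.

We determine the capacity of this network for sparse patterns, weak heterogeneity and balanced inhibition.
The capacity is set by the Lorentzian distribution that makes the model solvable.
Its tail contains a vanishing fraction of very fast neurons, whose crosstalk limits the sequence to order $N/\log N$ patterns.
We compute the constant in the sparse limit, and we prove an upper bound of the same order for the noiseless network at all coding levels and widths.
Both upper bounds concern loads of at most $N$ patterns.
We also show that weak Cauchy noise in place of the heterogeneity, which gives the same FREs, supports a number of sparse patterns proportional to $N$.

\section{Model}
\label{sec:model}

\subsection{Quadratic integrate-and-fire neurons}
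The potentials of $N$ neurons obey
\begin{equation}\label{eq:net}
 dV_i=(V_i^2+\eta_i)\,dt+\sum_{j}W_{ij}\,dn_j+\Gamma\,dL_i ,
\end{equation}
where $n_j(t)$ counts the spikes of neuron $j$.
A neuron fires on reaching $+\infty$ and takes the value $-\infty$ at that instant.
The excitabilities $\eta_i$ are independent Lorentzian variables with median $\bar\eta<0$ and half-width $\Delta\ge0$.
We rescale voltage and time so that $\bar\eta=-1$.
The $L_i$ are independent standard Cauchy processes.
The model of \cite{shimizu} has $\Gamma=0$.
Appendix~\ref{app:neuron} shows that \eqref{eq:net} is well posed.

\subsection{Network architecture and learning}
The patterns $\xi^\mu\in\{0,1\}^N$, $\mu\in\mathbb Z/P\mathbb Z$, have independent entries of mean $f$.
They define the pools $S_\mu=\{i:\xi_i^\mu=1\}$.
Patterns, excitabilities and noise are independent.
With $J_1>0$, $J_2\ge0$ and $J=J_1+J_2$, the weights for $i\ne j$ are
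\begin{equation}\label{eq:W}
 W_{ij}=\frac{1}{Nf(1-f)}\Bigl[J_1\sum_\mu\xi_i^{\mu+1}\xi_j^\mu+J_2\sum_\mu\xi_i^\mu\xi_j^\mu
 -\frac JP\sum_\mu\xi_i^\mu\sum_{\mu'}\xi_j^{\mu'}\Bigr].
\end{equation}
We set $W_{ii}=0$, since a pulse received at infinity has no effect.

These are the TAH, Hebbian and inhibitory terms of \cite{shimizu}.
The inhibitory strength is a free parameter there, eventually set to $J_1$.
We set it to $J_1+J_2$, which is the same when $J_2=0$.
This \emph{balanced} value is the only one for which the mean row sum of $W$ stays bounded as $P$ grows.

\subsection{Firing-rate equations and the recall criterion}
For finitely many disjoint pools, the rates $r_k$ and median voltages $v_k$ follow the FREs \cite{shimizu,montbrio,pcp}
\begin{equation}\label{eq:FRE}
 \dot r_k=\frac{\Delta+\Gamma}{\pi}+2r_kv_k,\qquad
 \dot v_k=v_k^2-1+J_1r_{k-1}+J_2r_k-J\bar r-\pi^2r_k^2 ,
\end{equation}
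where $\bar r$ is the mean rate.
Heterogeneity and noise enter only through their sum.

A neuron with $\eta=-1$ rests at $V=-1$.
A pulse of size $J_1>2$ makes it fire after the time
\[
 \tau=\tfrac12\log\frac{J_1}{J_1-2}.
\]
The \emph{cue} $\mu$ is the initial state with $V_i=v_*:=\coth(\tau/2)$ on $S_\mu$ and $V_i=-1$ elsewhere.
From $v_*$, such a neuron needs the time $\tau/2$ to fire.

\begin{definition}
The network \emph{recalls $K$ steps} from the cue $\mu$, with tolerance $\varepsilon$, if there are times $0=s_1<\dots<s_{K+1}$ with $|s_{k+1}-s_k-\tau|\le\varepsilon$ such that in each interval $(s_k,s_{k+1}]$ all but $\varepsilon fN$ neurons behave as follows.
Those in $S_{\mu+k-1}$ fire exactly once, within $\varepsilon$ of $s_k+\tau/2$, and the others are silent.
\end{definition}
Errors are thus measured against the size of one pool.

\section{Results}
\label{sec:results}
Throughout, $N\to\infty$ and $P=P_N\to\infty$ while all other parameters stay fixed.
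``With high probability'' (w.h.p.) refers to this limit.
We call $\Delta$ and $\Gamma$ \emph{admissible} if each is either zero or lies in $[f^{1/\varepsilon},f^{1+\varepsilon}]$.
Some condition of the form $\Delta\ll f$ is natural, because a fraction of about $\Delta/\pi$ of the neurons fires without input.

\subsection{Sharp capacity under Lorentzian heterogeneity}
Define
\begin{equation}\label{eq:Pc}
 P_c=\frac{\pi^3}{2\,(J_1^2+J_2^2)\,\Delta\,\log(1/f)}\cdot\frac{N}{\log N}.
\end{equation}
In unscaled units the right side is multiplied by $\bar\eta^2$.

\begin{theorem}\label{thm:sharp}
Fix $J_1>2$, $J_2\ge0$ and a tolerance $0<\varepsilon<\min(1,\tau)/2$.
There are $f_0,\beta,T>0$ such that the following hold for every $f\le f_0$, all admissible $\Delta>0$ and $\Gamma\ge0$, and every integer $q\ge1$.
\begin{enumerate}
\item[(i)] If $P\le(1-\varepsilon)P_c$, then w.h.p.\ the network recalls, from every cue, $N^q$ steps if $\Gamma>0$ and $q$ steps if $\Gamma=0$.
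\item[(ii)] If $(1+\varepsilon)P_c\le P\le N$, then w.h.p., for every initial state, at least $f^{1-\beta}N$ distinct neurons fire in every closed interval of length $T$ in $[0,N^q]$.
In particular, the network recalls $\lceil2T/\tau\rceil$ steps from no cue.
\end{enumerate}
\end{theorem}

Formula \eqref{eq:Pc} has a simple origin.
An isolated neuron fires at the rate $\nu_j=\sqrt{\eta_j^+}/\pi$.
The Lorentzian tail gives these rates a finite mean but an infinite second moment, and $\sum_j\nu_j^2\sim\Delta N\log N/\pi^3$.
Spontaneous firing sends the constant current $h=W\nu$ into the network.
We call $h$ the \emph{frozen field}, and show that its entries are asymptotically Gaussian with variance
\begin{equation}\label{eq:sigma}
 \sigma^2=\frac{(J_1^2+J_2^2)\,\Delta}{\pi^3}\cdot\frac{P\log N}{N}=\frac{P/P_c}{2\log(1/f)} .
\end{equation}
It lifts a fraction of roughly $e^{-1/(2\sigma^2)}=f^{P_c/P}$ of the neurons above threshold.
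These neurons outnumber a pool when $P>P_c$.
Most of the proof consists in showing that the remaining, time-dependent crosstalk does not move this threshold in either direction.

\subsection{An upper bound for all parameters}
The order $N/\log N$ is an upper bound outside the sparse limit as well.
The next result covers the parameters simulated in \cite{shimizu}, with balanced inhibition.

\begin{theorem}\label{thm:all}
Let $\Gamma=0$, and fix any $f\in(0,1)$, $\Delta>0$, $J_1>0$ and $J_2\ge0$.
For all $T,\delta>0$ there is $C$ such that, if $CN/\log N\le P\le N$, then w.h.p., for every initial state, at least $(\frac12-\delta)N$ neurons fire in every closed interval of length $T$.
\end{theorem}

\subsection{Extensive capacity under Cauchy noise}
Without the fast neurons the frozen field vanishes, and the same synapses support far longer sequences.

\begin{theorem}\label{thm:noise}
Fix $J_1,J_2,\varepsilon$ as in Theorem~\ref{thm:sharp}.
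There is $f_0>0$ such that the following holds for every $f\le f_0$, for $\Delta=0$, every admissible $\Gamma>0$ and every integer $q\ge1$.
If
\[
 P\le\frac{N}{f\log^{11}(1/f)},
\]
then w.h.p.\ the network recalls $N^q$ steps from every cue.
\end{theorem}

This load is within a power of $\log(1/f)$ of $N/(2f\log(1/f))$, the optimal capacity of binary networks for sparse patterns \cite{gardner,tsodyks}.
We have not optimized the exponent.
Theorems~\ref{thm:sharp}(ii) and~\ref{thm:noise} together give the following.

\begin{corollary}\label{cor}
Fix $J_1,J_2,\varepsilon$ as in Theorem~\ref{thm:sharp}, a small enough $f$, and $\alpha\in(0,1]$.
The networks with $(\Delta,\Gamma)=(0,f^2)$ and $(\Delta,\Gamma)=(f^2,0)$ have the same FREs \eqref{eq:FRE}.
At the load $P=\lfloor\alpha N\rfloor$, w.h.p.\ the first recalls the whole sequence from every cue, and the second fails from every cue within a bounded number of steps.
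\end{corollary}

Appendices~\ref{app:neuron} and~\ref{app:matrix} contain the estimates on single neurons and on $W$.
Appendix~\ref{app:recall} proves Theorems~\ref{thm:sharp}(i) and~\ref{thm:noise}.
Appendix~\ref{app:fail} proves Theorems~\ref{thm:sharp}(ii) and~\ref{thm:all}.

\section{Discussion}
\label{sec:discussion}
For sparse patterns, admissible disorder and balanced inhibition, there are three main conclusions.
\begin{itemize}
\item \textbf{Stable propagation:} Volleys stay synchronous and keep their period, although each neuron belongs to a diverging number of pools.
\item \textbf{A sharp threshold:} With Lorentzian heterogeneity, recall breaks down at the load \eqref{eq:Pc}.
\item \textbf{Limits of the FREs:} The FREs do not determine even the order of the capacity.
\end{itemize}

\paragraph{Comparison to previous frameworks.}
Herrmann, Hertz and Pr\"ugel-Bennett \cite{herrmann} studied capacity in a binary model and synchrony in a separate integrate-and-fire model.
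Our theorems treat both in one recurrent network.
To our knowledge they are the first rigorous capacity results for recurrent Hebbian synfire chains of integrate-and-fire neurons.
The order $N/\log N$ also occurs in the Hopfield model when no neuron may err \cite{mceliece}.
Here a positive fraction of errors is allowed, and the logarithm comes from the distribution of firing rates.

Cauchy noise and Lorentzian heterogeneity are known to give the same mean-field equations \cite{pcp}.
Pietras and Montbri\'o \cite{pm} found that Lorentzian heterogeneity is usually representative of other distributions in globally coupled populations, with an exception caused by gap junctions.
Corollary~\ref{cor} shows that the source of variability also matters with purely chemical synapses, once they store many patterns.

\paragraph{Mechanistic insights.}
A volley does not inherit the width of its predecessor, because almost all members of a pool receive almost the same input.
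This is the pulse-packet mechanism observed in \cite{diesmann,shimizu}.
Errors do not multiply, because $W$ is small between any two small sets of neurons.
Controlling all small error sets at once follows Newman's approach to the Hopfield model \cite{newman}, and the factor $2\log(1/f)$ is the signal-to-noise balance of \cite{tsodyks}.

Continuous time adds a further difficulty.
A disturbed neuron can linger near its unstable equilibrium, and such neurons might accumulate during a long sequence.
A silent neuron sends no signal, however, so the network cannot react to its private noise.
Weak noise therefore clears these neurons away.

\paragraph{Biological implications.}
The frozen field depends on the mean \emph{square} of the spontaneous rates.
This suggests that a few highly active cells can limit sequence memory while contributing little to the mean rate, unless their outgoing synapses are exempt from Hebbian learning.

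\paragraph{Limitations and future work.}
The limit $N\to\infty$ is taken before $f\to0$, and our values of $f_0$ are far from realistic.
Without noise we prove recall for any fixed number of steps from every cue, but not for a full pass through the sequence.
The upper bounds do not cover $P>N$.
The capacity of the ripple-like replay regime of \cite{shimizu} remains open.

\section{Conclusion}
A QIF network with balanced TAH connectivity and weak Cauchy noise stores sparse sequences of length proportional to $N$, with no delays, adaptation or external clock.
Weak Lorentzian heterogeneity lowers the threshold for recall to the explicit value \eqref{eq:Pc}, of order $N/\log N$.
The difference is invisible in the exact FREs and comes from the fastest neurons in the network.

\appendix
\numberwithin{equation}{section}

\section{Response of a single neuron}
\label{app:neuron}

\paragraph{Conventions.}
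We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_{L^2}$ for the norm in time, and $\one_A$ for restriction to a set $A$ of neurons.
Put
\[
 \Lambda=\log(1/f),\quad \theta=\Lambda^{-5},\quad\rho=\Lambda^{-10},\quad M=\lceil\Lambda^2\rceil,\quad b=\varepsilon/12 .
\]
Constants $C,C_1$ depend only on $J_1,J_2,\varepsilon$.
Further dependence is shown by subscripts.
We first choose a small $\gamma>0$ depending on $J_1,J_2,\varepsilon$, then take $f$ small, and finally $N$ large.

\paragraph{The phase equation.}
Consider $dV=(V^2+\eta)\,dt+dU$, where the cumulative input $U$ is right-continuous with left limits.
This means that $Y=V-U$ solves $\dot Y=(Y+U)^2+\eta$ on the circle $\mathbb R\cup\{\infty\}$.
The substitution is the usual one for Schr\"odinger operators with singular potentials \cite{savchuk}.
For any $\omega>0$, the Pr\"ufer phase defined by $Y=\omega\tan\phi$ satisfies
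\begin{equation}\label{eq:phase}
 \dot\phi=\omega+U\sin2\phi+\omega^{-1}(U^2+\eta-\omega^2)\cos^2\phi .
\end{equation}
Spikes are the crossings of $\pi/2+\pi\mathbb Z$, and all crossings are upward.
Two phases with the same $\eta$ and $U$ never cross each other.

\begin{lemma}\label{lem:one}
On an interval $[0,\ell]$ the following hold.
\begin{enumerate}
\item[(a)] The number $n$ of spikes in $(0,\ell]$ satisfies $|n-\ell\sqrt{\eta^+}/\pi|\le1+\sqrt\ell\,\|U\|_{L^2}$.
\item[(b)] If there is no spike in $[0,\ell]$, then $\eta\le\pi^2/\ell^2+5\ell^{-3/2}\|U\|_{L^2}$.
\item[(c)] Let $\ell,|\eta|,|\eta'|,\|U\|_{L^2},\|U'\|_{L^2}\le R$. In the chordal metric, and also for complex data,
\[
 \sup_t\operatorname{dist}(Y,Y')\le C_R\bigl[\operatorname{dist}(Y(0),Y'(0))+|\eta-\eta'|+\|U-U'\|_{L^2}\bigr].
\]
\item[(d)] Let $|\eta|,\|U\|_{L^2}\le R$, and let $\delta\le\ell/2$ be small in terms of $R$. If $Y(0)\ge1/\delta$, there is a spike by time $2\delta$.
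\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $u=\sqrt\ell\,\|U\|_{L^2}$ and $\omega=\sqrt{\eta^+}+u/\ell$.
If $\omega=0$, there is at most one spike.
Otherwise $\int|U|\le u$ and $\int U^2/\omega\le u$, and for $\eta\ge0$ we have $0\le\ell(\omega^2-\eta)/\omega\le2u$.
By \eqref{eq:phase}, $\phi(\ell)-\phi(0)-\ell\sqrt{\eta^+}$ is at most $3u$, and it is at least $-2u$ if $\eta\ge0$.
Finally, $n\ge0$ differs from $(\phi(\ell)-\phi(0))/\pi$ by at most one.

(b) Multiply $\dot Y=V^2+\eta$ by $\psi^2$, where $\psi=\sqrt{2/\ell}\,\sin(\pi t/\ell)$, and integrate by parts:
\[
 \eta=-\int(\psi^2V^2+2\psi\dot\psi V)+\int2\psi\dot\psi\,U\le\int\dot\psi^2+\|2\psi\dot\psi\|_{L^2}\|U\|_{L^2}.
\]
Here $\int\dot\psi^2=\pi^2/\ell^2$ and $\|2\psi\dot\psi\|_{L^2}=\sqrt2\,\pi\ell^{-3/2}$.

(c) Write $Y=p_1/p_2$, where
\begin{equation}\label{eq:linear}
 \dot p_1=Up_1+(U^2+\eta)p_2,\qquad \dot p_2=-p_1-Up_2 .
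\end{equation}
The two coefficient matrices are bounded in $L^1$, and their $L^1$ distance is at most $C_R(|\eta-\eta'|+\|U-U'\|_{L^2})$.
By Gronwall's inequality, the fundamental matrices and their inverses are bounded, and the difference of the fundamental matrices obeys a bound of the same form.

(d) Take $\omega=1$, so that $\phi(0)\ge\pi/2-\delta$.
While $t\le2\delta$ and $\phi\in[\pi/2-2\delta,\pi/2]$, equation \eqref{eq:phase} gives $\phi(t)\ge\phi(0)+t-C_R\delta^{3/2}$.
So $\phi$ leaves this interval at its upper end by time $2\delta$. \qed
\end{proof}

\paragraph{Spike counts in the network.}
On an interval $I=[s,s+\ell]$, count spikes from time $s$ and define the \emph{excess count} $d(t)=n(t)-(t-s)\nu$.
The cumulative synaptic input is then $(t-s)h+Wd(t)$.
Let $\zeta_j=\zeta_j(I)$ be the number of jumps of $\Gamma L_j$ in $I$ of modulus greater than one, plus the oscillation on $I$ of the rest of $\Gamma L_j$.

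Apply Lemma~\ref{lem:one}(a), with excitability $\eta_j+h_j$, between consecutive large jumps.
Summing by Cauchy--Schwarz and using $|\sqrt{(\eta_j+h_j)^+}-\sqrt{\eta_j^+}|\le\sqrt{|h_j|}$, we get
\[
 |d_j(t)|\le1+\ell\sqrt{|h_j|}+(1+\ell)\zeta_j+\sqrt\ell\,\|(Wd)_j\|_{L^2[s,t]} .
\]
Hence, for every set $A$ and every $t\in I$,
\begin{equation}\label{eq:count}
 \|\one_Ad(t)\|^2\le4\Bigl[|A|+\ell^2\sum_{j\in A}|h_j|+(1+\ell)^2\|\zeta\|^2+\ell\int_s^t\|\one_AWd\|^2\Bigr].
\end{equation}
Taking $A$ to be all neurons and applying Gronwall's inequality shows that spikes cannot accumulate.
So \eqref{eq:net} has a unique global solution, constructed from one spike to the next.

The L\'evy measure of $\Gamma L_j$ is $\Gamma\,dx/(\pi x^2)$.
For $\Gamma\le1$ and a unit interval, $\zeta_j$ therefore has all moments, and $\E\zeta_j^2\le C\Gamma$.
Markov's inequality for a high even moment of $\|\zeta\|^2-\E\|\zeta\|^2$, and a union bound over unit intervals, show that w.h.p.
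\begin{equation}\label{eq:noise}
 \|\zeta(I)\|^2\le C_\ell\,\Gamma N\quad\text{for all }I\subset[0,N^{q+1}]\text{ of length at most }\ell .
\end{equation}

\paragraph{Lorentzian laws.}
We say that a Lorentzian law has parameter $w$ if its median is $\operatorname{Re}w$ and its half-width is $\operatorname{Im}w$.
The next lemma is the single-neuron form of the reduction in \cite{montbrio,pcp}.

\begin{lemma}\label{lem:lor}
Let $U$ and $V(0)$ be deterministic.
Suppose that either $\eta$ is Lorentzian with parameter $\eta_0+\ii D$, or $\eta=\eta_0$ and Cauchy noise of strength $D$ is added to $U$.
Then $V(t)$, $t>0$, is Lorentzian with parameter $w(t)$, where $dw=(w^2+\eta_0+\ii D)\,dt+dU$ and $w(0)=V(0)$.
\end{lemma}

\begin{proof}
It suffices to show that $\E F(V(t))=F(w(t))$ for every $F$ that is holomorphic in the upper half-plane and continuous on its closure, including $\infty$.
By \eqref{eq:linear}, $\frac{d}{dt}\operatorname{Im}(p_1\bar p_2)=|p_2|^2\operatorname{Im}\eta$.
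So $\eta\mapsto V(t)$ maps the upper half-plane holomorphically into itself, and Poisson's formula gives the first case.

In the second case, replace the noise by its step approximation on a grid ending at $t$.
Between grid points the flow is a real M\"obius map.
Starting from the last increment, Poisson's formula replaces each increment by $\ii D$ times the grid spacing.
Let the spacing tend to zero and use Lemma~\ref{lem:one}(c). \qed
\end{proof}

\paragraph{Return to rest.}
Fix $c\in[\sqrt{2b},\sqrt2]$ and a real $\kappa$ with $|\kappa|\le\gamma$.
Call an interval $[t_0,t_1]$ \emph{quiet} if its length is in $[\tau/2,2\tau]$ and on it
\[
 dV=(V^2-c^2+\kappa)\,dt+dU,\quad U(t_0)=0,\quad\|U\|_{L^2}+|U(t_1)|\le(3+\sqrt{2\tau})\gamma .
\]
The inequality $V\le0$ always includes $V=-\infty$.

\begin{lemma}\label{lem:quiet}
\begin{enumerate}
\item[(a)] On a quiet interval, $V(t_0)\le0$ implies that there is no spike in $(t_0,t_1]$ and that $V(t_1)\le0$. A spike in $(t_0,t_1]$ also implies $V(t_1)\le0$.
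\item[(b)] After $M$ consecutive quiet intervals starting from $V\le0$, we have $|V+c|\le C\gamma$. The same holds after any number of them starting from $|V+c|\le\gamma$.
\item[(c)] Let $D\in[f^{1/\varepsilon},f^{1+\varepsilon}]$. Let $w$ start anywhere in the closed upper half-plane, and follow $M$ consecutive quiet intervals with $\kappa+\ii D$ in place of $\kappa$. The Lorentzian law with the final parameter $w$ has mass at most $CD$ outside $[-3c,-c/3]$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By Lemma~\ref{lem:one}(c), the solution with $V(t_0)=0$ has $Y$ within $C\gamma$ of $-c\tanh(c(t-t_0))$.
It does not fire, and it ends with $V<0$.
A solution that starts below it, or is reset to $-\infty$, stays below it.

(b) In the coordinate $z=(V+c)/(V-c)$, the unperturbed flow $\dot V=V^2-c^2$ becomes $\dot z=-2cz$.
Let $z_l$ be the value after $l$ intervals, and let $\lambda=e^{-\tau\sqrt{2b}}<1$.
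Lemma~\ref{lem:one}(c) gives
\begin{equation}\label{eq:contract}
 |z_l|\le3\quad\Longrightarrow\quad|z_{l+1}|\le\lambda|z_l|+C\gamma .
\end{equation}
Since $V\le0$ means $|z|\le1$, both claims follow by iteration.

(c) As $D\le\gamma$, \eqref{eq:contract} also holds for $w$.
Where $w$ is finite, $y=\operatorname{Im}w\ge0$ satisfies $\dot y=2y\operatorname{Re}w+D$.

Suppose that $|z_l|$ and $|z_{l+1}|$ both exceed $3$.
The unperturbed orbit from $z_l$ then stays in $\{|z|\ge2\}$ during that interval.
In the $w$-plane this set is the disc with diameter $[c/3,3c]$.
By Lemma~\ref{lem:one}(c), $w-U$ stays within $C\gamma$ of the disc, so $\int_t^{t'}\operatorname{Re}w\ge c(t'-t)/3-C\gamma$ on every subinterval.
Hence $y_{l+1}\ge\lambda_1y_l+D\tau/4$ with a constant $\lambda_1>1$.
Since $y\le3c$ on the disc, we reach $|z_l|\le3$ within $C\log(1/D)$ intervals.

By \eqref{eq:contract}, after $C$ further intervals $z_l$ remains in $\{|z|\le1/3\}$, the disc with diameter $[-2c,-c/2]$.
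There the same computation gives $y_{l+1}\le\lambda_2y_l+CD$ with $\lambda_2<1$.
After another $C\log(1/D)$ intervals we have $y\le CD$.
The total number of intervals used is at most $C\Lambda\le M$.
So the final law has its median in $[-2c,-c/2]$ and half-width at most $CD$. \qed
\end{proof}

\section{Crosstalk between patterns}
\label{app:matrix}
Let $G$ be the $N\times P$ matrix with entries $G_i^\mu=(\xi_i^\mu-f)/\sqrt{f(1-f)}$, rows $G_i$ and columns $G^\mu$.
Define $\mathcal J_{\mu'\mu}=J_1\delta_{\mu',\mu+1}+J_2\delta_{\mu'\mu}-J/P$.
This matrix has vanishing row and column sums, and $\|\mathcal J\|\le J$.
So \eqref{eq:W} says that $W$ is the off-diagonal part of $G\mathcal JG^{\mathsf T}/N$.
We use the inequalities of Hoeffding and Bernstein and the standard net argument as in \cite{vershynin}.

\paragraph{Crosstalk between small sets.}
\begin{lemma}\label{lem:small}
Let $P\le N/(f\Lambda^{11})$. W.h.p.\ we have $\bigl||S_\mu|-fN\bigr|\le f^2N$ and $|S_\mu\cap S_{\mu'}|\le2f^2N$ for all $\mu\ne\mu'$, and the following hold for every set $A$ with $|A|\le\theta fN$.
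\begin{enumerate}
\item[(a)] If $e$ has at most $\theta fN$ nonzero entries, then $\|\one_AWe\|^2\le C\Lambda^{-6}\|e\|^2$.
\item[(b)] If $g$ is the indicator of a subset of some $S_\mu$, and $m=\sum_jg_j/(fN)$, then
\[
 \bigl\|\one_A\bigl(Wg-m(J_1\xi^{\mu+1}+J_2\xi^\mu)\bigr)\bigr\|^2\le C\Lambda^{-11}fN .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The sizes and overlaps follow from Hoeffding's inequality.
We make three preliminary observations.

First, let $\bar G=P^{-1/2}\sum_\mu G^\mu$.
Its entries are independent, and w.h.p.\ $\sum_i\bar G_i^4\le6N$.
By Cauchy--Schwarz, $\|\one_{A'}\bar G\|^2\le C\sqrt f\,N$ whenever $|A'|\le2fN$.
The part $-J\bar G_i\bar G_j/N$ of $W_{ij}$ therefore has norm at most $C\sqrt f$ between such sets.
This is negligible in (a) and (b).
Call the remaining off-diagonal matrix $W'$.

Second, for a matrix $W''$ with zero diagonal and a uniformly random set $Q$ of neurons,
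\[
 u^{\mathsf T}W''v=4\,\E_Q\bigl[(\one_Qu)^{\mathsf T}W''(\one_{Q^c}v)\bigr].
\]
So it suffices to bound the bilinear forms below on vectors with disjoint supports.

Third, let $\chi_\mu$ be at most $P$ independent centred variables with $\E\chi_\mu^2\le2$ and $\PP(|\chi_\mu|>x)\le4e^{-x/B}$, where $1\le B\le1/f$.
Splitting at $4B\Lambda$ and using Cauchy--Schwarz gives, for integers $p\ge2$,
\[
 \E|\chi_\mu|^p\le2(4B\Lambda)^{p-2}+4\,p!\,(2B)^pf^2\le C\,p!\,(4B\Lambda)^{p-2}.
\]
Bernstein's inequality then yields
\begin{equation}\label{eq:bern}
 \PP\Bigl(\Bigl|\sum_\mu\chi_\mu\Bigr|>x\Bigr)\le2\exp\Bigl[-\frac1C\min\Bigl(\frac{x^2}{P},\frac{x}{B\Lambda}\Bigr)\Bigr].
\end{equation}

(a) Let $u,v$ be unit vectors with disjoint supports, and put $a_\mu=G^\mu\cdot u$ and $a'_\mu=G^\mu\cdot v$.
Then
\begin{equation}\label{eq:bilinear}
 Nu^{\mathsf T}W'v=J_1\sum_\mu a_{\mu+1}a'_\mu+J_2\sum_\mu a_\mu a'_\mu .
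\end{equation}
The $2P$ factors are independent and centred, with variance one and tails at most $2e^{-fx^2}$.
So \eqref{eq:bern} applies to each sum with $B=1/f$.
At $x=C_1N\Lambda^{-3}$ with $C_1\ge1$, the minimum in \eqref{eq:bern} is $C_1fN\Lambda^{-4}$.
Choose a $\frac14$-net of the unit sphere on each support of size at most $\theta fN$.
Together these nets have at most $\exp(CfN\Lambda^{-4})$ points.
For large $C_1$, a union bound over pairs of points proves (a).

(b) We first remove from $W'$ the terms that contain $G^\mu$.
We have
\[
 N^{-1}(J_1G^{\mu+1}+J_2G^\mu)(G^\mu\cdot g)=m(J_1\xi^{\mu+1}+J_2\xi^\mu)-mJf ,
\]
where $m\le2$.
The size and overlap bounds give $|\sum_j(\xi_j^{\mu'}-f)g_j|\le2f^2N$ for $\mu'\ne\mu$.
So the entries of $N^{-1}J_1G^\mu(G^{\mu-1}\cdot g)$ are at most $Cf$ in modulus.
Deleting the diagonals of these terms changes each entry by at most $C/(fN)$.
These errors contribute at most $Cf^2|A|$ to the squared norm.

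For the other terms, condition on $\xi^\mu$ and use \eqref{eq:bilinear} with $v=g/\sqrt{fN}$.
Restricting $g$ to $Q^c$ gives another indicator, so the supports may again be taken disjoint.
For $\mu'\ne\mu$, the overlap bound gives $|a'_{\mu'}|\le4f\sqrt N$.
We may therefore replace $a'_{\mu'}$ by zero whenever it exceeds this level in modulus.
It is a sum of independent terms bounded by $1/(f\sqrt N)$, with total variance at most $2$.
By Bernstein's inequality the truncated variable has tails at most $2e^{-x^2/10}$.

The products remain centred, so \eqref{eq:bern} applies with $B=10/\sqrt f$.
At $x=C_1N\Lambda^{-11/2}$ the minimum is at least $C_1^2fN$ for small $f$.
There are at most $P\,2^{2fN}\exp(CfN\Lambda^{-4})$ choices of $\mu$, $g$ and a net point $u$.
A union bound with large $C_1$ proves (b). \qed
\end{proof}

\paragraph{The frozen field.}
Let $Z$ be a standard normal variable.
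The next lemma does not need $f$ or $\Delta$ to be small.

\begin{lemma}\label{lem:frozen}
Let $\Delta>0$ and $P\le N$, and define $\sigma$ by \eqref{eq:sigma}.
Then $\|\nu\|^2\sim\Delta N\log N/\pi^3$ in probability, and w.h.p.\ $\|W\|\le18J$ and $\|h\|\le C_f\sigma\sqrt N$.
For every Lipschitz function $\varphi$, in probability,
\[
 \frac1N\sum_i\varphi(h_i/\sigma)\to\E\varphi(Z),\qquad
 \max_\mu\Bigl|\frac1{fN}\sum_{i\in S_\mu}\varphi(h_i/\sigma)-\E\varphi(Z)\Bigr|\to0 .
\]
\end{lemma}

\begin{proof}
An $N\times N$ matrix with i.i.d.\ centred entries of unit variance and finite fourth moment has norm $(2+o(1))\sqrt N$ \cite{yin}.
So w.h.p.\ $\|G\|\le3\sqrt N$.
Removing the diagonal at most doubles a norm, so $\|W\|\le18J$.
The removed entries are at most $C_fP/N$ in modulus.

W.h.p.\ no $\eta_j$ exceeds $N\log N$.
Truncated at this level, $\sum_j\eta_j^+$ has mean $(1+o(1))\Delta N\log N/\pi$ and variance $O(N^2\log N)$.
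This gives the asymptotics of $\|\nu\|^2$.

Call $j$ \emph{fast} if $\eta_j>\log N$.
Split $\nu=\nu'+\nu''$, where $\nu'$ is the restriction of $\nu$ to the fast neurons.
There are $o(N)$ fast neurons, and $\E\|\nu''\|^2=O(N\log\log N)$.
Since $\E\|G^{\mathsf T}\nu''\|^2=P\,\E\|\nu''\|^2$, the quantity $\|W\nu''\|^2$ is $O(P\log\log N)=o(N\sigma^2)$ in probability.
We may thus replace $h$ by $W\nu'$.

Given $\eta$, the entries of $y=G^{\mathsf T}\nu'/\|\nu'\|$ are i.i.d.\ and centred, with variance one and fourth moment at most $C_f$.
Hence, in probability, $\|\mathcal Jy\|^2/P\to J_1^2+J_2^2$ and $\sum_\mu|(\mathcal Jy)_\mu|^3=O(P)$.
For $x=\mathcal JG^{\mathsf T}\nu'/N$ this gives
\[
 \|x\|/\sigma\to1,\qquad\sum_\mu|x_\mu|^3/\sigma^3\to0 .
\]
The vector $W\nu'$ equals $Gx$ up to a correction of norm at most $C_f(P/N)\|\nu'\|$, supported on the fast neurons.
This proves the bound on $\|h\|$.

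Now condition on $\eta$ and on the rows of the fast neurons, which fixes $x$.
For the other neurons, the variables $G_i\cdot x/\sigma$ are i.i.d.\ and asymptotically standard normal by Lyapunov's theorem.
Since $\max_\mu|x_\mu|/\sigma\to0$, this remains true given $\xi_i^\mu=1$, uniformly in $\mu$.
Hoeffding's inequality and a union bound over $\mu$ give both limits for bounded $\varphi$.
The bound on $\|h\|$ extends them to all Lipschitz $\varphi$ by truncation. \qed
\end{proof}

\section{Recall below capacity}
\label{app:recall}
We prove Theorems~\ref{thm:sharp}(i) and~\ref{thm:noise} together.
Lemma~\ref{lem:small} applies in both cases.

\paragraph{Typical disorder.}
Call neuron $i$ \emph{regular} if $|\eta_i+1|\le\gamma$ and $|h_i|\le1-2b$.
Call it \emph{nominal} if it is regular and $|h_i|\le\gamma$.
Regular neurons have $\nu_i=0$.
W.h.p.\ each of the quantities
\begin{equation}\label{eq:static}
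 \#\{i\text{ not regular}\},\quad\max_\mu\#\{i\in S_\mu\text{ not nominal}\},\quad\sum_i(|h_i|-1)^+
\end{equation}
is at most $\rho fN$.
For $\Delta=0$ they all vanish.
For $\Delta>0$ we have $\sigma\le\bar\sigma$, where $\bar\sigma^2=(1-\varepsilon)/(2\Lambda)$.
The claim then follows from Lemma~\ref{lem:frozen}, from $\PP(|\eta_i+1|>\gamma)\le\Delta/\gamma$ with Hoeffding's inequality, and from
\[
 \PP(\bar\sigma|Z|>1-3b)\le2f^{1+\varepsilon/2},\quad
 \PP(\bar\sigma|Z|>\tfrac\gamma2)\le2f^{\gamma^2/4},\quad
 \E(\bar\sigma|Z|-1)^+\le f^{1+\varepsilon}.
\]

Let $\mathcal G$ be the event that these three bounds, \eqref{eq:noise} and the conclusions of Lemma~\ref{lem:small} hold.
If $\Delta>0$, we also include in $\mathcal G$ the bounds on $\|W\|$ and $\|h\|$ from Lemma~\ref{lem:frozen}, together with $\sum_j\nu_j\le N$ and $\|\nu\|^2\le N\log N$.
Then $\PP(\mathcal G)\to1$, and $\mathcal G$ does not depend on the cue.
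We relabel the pools so that the cue is $S_1$.

\paragraph{Steps.}
Put $s_1=0$.
Given $s_k$, let $I_k=[s_k,s_k+5\tau/4]$, count spikes from $s_k$, and define on $I_k$
\[
 g_j=\xi_j^k\min(1,n_j),\qquad m=\frac1{fN}\sum_jg_j,\qquad X=Wd-m(J_1\xi^{k+1}+J_2\xi^k).
\]
Thus $m$ measures the progress of volley $k$, and $X$ is the time-dependent crosstalk.
Equation \eqref{eq:net} becomes
\begin{equation}\label{eq:split}
 dV_i=(V_i^2+\eta_i+h_i)\,dt+(J_1\xi_i^{k+1}+J_2\xi_i^k)\,dm+dX_i+\Gamma\,dL_i .
\end{equation}
Let the reference neuron $\hat V$ solve $d\hat V=(\hat V^2-1)\,dt+J_1\,dm$ with $\hat V(s_k)=-1$.
Let $s_{k+1}$ be the first time in $[s_k+3\tau/4,s_k+5\tau/4]$ at which $\hat V\ge v_*$, or the right endpoint if there is none.
These are stopping times determined by the spike trains.

Call $i$ \emph{ready} at step $k$ if it is regular and the following hold:
\begin{itemize}
\item if $i\in S_k$, it is nominal and $|V_i(s_k)-v_*|\le\gamma^{1/2}$;
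\item if $i\in S_{k+1}$, it is nominal and $|V_i(s_k)+1|\le\gamma^{3/4}$;
\item if $i\notin S_k\cup S_{k+1}$, then $V_i(s_k)\le0$.
\end{itemize}
Let $E_k$ be the set of neurons that are not ready.
Let $B_k$ be the set of neurons for which one of $\zeta_i(I_k)$, $\|X_i\|_{L^2(I_k)}$ and $|X_i(s_{k+1})|$ exceeds $\gamma$.
For a regular $i\notin S_k\cup S_{k+1}\cup B_k$, the interval $[s_k,s_{k+1}]$ is quiet, with $c^2=1-h_i$ and $\kappa=\eta_i+1$.

\begin{lemma}\label{lem:step}
On $\mathcal G$, suppose that $k\le N^q$ and $|E_k|\le\theta fN/2$.
Then $|B_k|\le\rho fN$ and $|s_{k+1}-s_k-\tau|\le C\gamma^{1/4}$.
Each $i\notin E_k\cup B_k$ fires exactly $\xi_i^k$ times in $(s_k,s_{k+1}]$, and any such spike is within $C\gamma^{1/2}$ of $s_k+\tau/2$.
Such a neuron ends with $|V_i(s_{k+1})-v_*|\le\gamma^{1/2}$ if $i\in S_{k+1}$, and with $V_i(s_{k+1})\le0$ otherwise.
\end{lemma}

\begin{proof}
Shift time so that $s_k=0$, and measure all cumulative inputs from this time.
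Let $A(t)=E_k\cup\{j:n_j(t)>\xi_j^k\}$.
Let $t^*$ be the first time in $I_k$ with $|A(t)|>\theta fN$, or the right endpoint if there is none.

\emph{Crosstalk before $t^*$.}
Let $A=A(t^*-)$, so that $|A|\le\theta fN$.
For $t<t^*$ the vector $e=d-g$ is supported on $A$.
Lemma~\ref{lem:small} gives $\|\one_AWd\|^2\le C(\theta fN+\|e\|^2)$.
We also have $\sum_{j\in A}|h_j|\le2\theta fN$ by \eqref{eq:static}, and $\|e\|^2\le2\|\one_Ad\|^2+2|A|$.
So \eqref{eq:count}, \eqref{eq:noise} and Gronwall's inequality give $\|e\|^2\le C\theta fN$.
A second use of Lemma~\ref{lem:small} yields
\begin{equation}\label{eq:X}
 \|\one_{A'}X(t)\|^2\le C\Lambda^{-11}fN\qquad\text{for }t<t^*\text{ and all }|A'|\le\theta fN .
\end{equation}
Integrate this over time, for an arbitrary set $A'$ of at most $\theta fN$ neurons with $\|X_i\|_{L^2[0,t^*]}>\gamma$.
It follows that there are at most $C\gamma^{-2}\Lambda^{-11}fN\le\rho fN/3$ such neurons in all.
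By \eqref{eq:noise}, at most $\rho fN/3$ neurons have $\zeta_i>\gamma$.
Call a neuron \emph{good} if it is ready and belongs to neither group.
In the next two paragraphs, all statements are restricted to $[0,t^*]$.

\emph{The volley.}
Until a good member of $S_k$ fires, $m\le\theta\le\gamma$.
Up to that time, by Lemma~\ref{lem:one}(c), every good member has $Y_i$ within chordal distance $C\gamma^{1/2}$ of $\coth(\tau/2-t)$.
Put $t^-=\tau/2-C_1\gamma^{1/2}$ with $C_1$ large.
Then no good member fires by $t^-$, and all have $Y_i(t^-)\ge1/(C\gamma^{1/2})$.
Since $m\le2$ always, Lemma~\ref{lem:one}(d) shows that all have fired by $t^+=\tau/2+C\gamma^{1/2}$.
So $m\le\theta$ before $t^-$, and $|m-1|\le2\theta$ after $t^+$.
With $H$ the unit step at $\tau/2$, we obtain $\|m-H\|_{L^2}\le C\gamma^{1/4}$.

\emph{No extra spikes.}
Compare with ideal neurons that have $\eta=-1$.
The one starting at $v_*$ with input $J_2H$ follows $V=\coth(\tau/2-t)$, because the pulse arrives when it is at infinity.
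It fires once.
The one starting at $-1$ with input $J_1H$ jumps to $J_1-1=\coth\tau$ and then follows $V=\coth(3\tau/2-t)$.
It does not fire in $I_k$.
By Lemma~\ref{lem:one}(c), the phases ($\omega=1$) of the good members of $S_k$ and $S_{k+1}$ stay within $C\gamma^{1/4}$ of the respective ideal phases.
So the former fire at most once, and the latter do not fire.
All other good neurons are silent, by the comparison in the proof of Lemma~\ref{lem:quiet}(a).

Thus $A(t^*)$ contains no good neuron, and $|A(t^*)|\le\theta fN$.
So $t^*$ is the right endpoint of $I_k$, and the estimates above hold on all of $I_k$.
By \eqref{eq:X}, at most $\rho fN/3$ neurons have $|X_i(s_{k+1})|>\gamma$.
Hence $|B_k|\le\rho fN$.

\emph{The next step.}
After $t^+$, the reference neuron is within $C\gamma^{1/4}$ of $\coth(3\tau/2-t)$, which equals $v_*$ at $t=\tau$.
Its jumps are then at most $C\theta$.
So $|s_{k+1}-\tau|\le C\gamma^{1/4}$ and $|\hat V(s_{k+1})-v_*|\le C\theta$.

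Let $i\notin E_k\cup B_k$.
If $i\in S_{k+1}$, compare it directly with $\hat V$, which receives the same input $J_1m$.
Lemma~\ref{lem:one}(c) gives $|V_i(s_{k+1})-v_*|\le C\gamma^{3/4}\le\gamma^{1/2}$.
If $i\in S_k$, then $V_i(s_{k+1})$ is within $C\gamma^{1/4}$ of $-v_*$.
For the other neurons use Lemma~\ref{lem:quiet}(a). \qed
\end{proof}

\paragraph{Old errors are forgotten.}
From now on, indices below $1$ are omitted.
Let $R_k$ be the set of neurons outside $S_{k-M}\cup\dots\cup S_k$ with $V_i(s_k)>0$.
Let $\mathcal H_k$ be the event that $\mathcal G$ holds and $|E_l|\le\theta fN/2$ for all $l<k$.

\begin{lemma}\label{lem:forget}
For large $N$, we have $\PP\bigl(\mathcal H_k\text{ and }|R_k|>2M\rho fN\bigr)\le e^{-N/C_f}$.
This holds uniformly in $k\le N^q$ if $\Gamma>0$, and for each fixed $k$ if $\Gamma=0$.
\end{lemma}

\begin{proof}
On $\mathcal H_k$, at most $(M+1)\rho fN$ neurons are irregular or lie in $B_{k-M}\cup\dots\cup B_{k-1}$.
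If $k\le M$, Lemma~\ref{lem:quiet}(a) and the form of the cue show that $R_k$ contains no other neuron.
So let $k>M$.

\emph{The case $\Gamma>0$.}
Call $i\in R_k$ \emph{lingering} if it is regular, is silent in $(s_{k-M},s_k]$, and satisfies
\begin{equation}\label{eq:linger}
 \|X_i\|_{L^2[s_l,s_{l+1}]}\le\gamma,\quad|X_i(s_{l+1})|\le\gamma\quad\text{in each step }l=k-M,\dots,k-1 .
\end{equation}
By Lemma~\ref{lem:quiet}(a), every neuron of $R_k$ not counted above is lingering.

Condition on the patterns, the excitabilities and the history up to $s_{k-M}$.
By the strong Markov property, the later noises are independent Cauchy processes.
Fix a set $Q$ of $n_0=\lceil\rho fN\rceil$ regular neurons outside $S_{k-M}\cup\dots\cup S_k$.
Consider the modified network in which the spikes of $Q$ after $s_{k-M}$ are deleted, and define $s_l$ and $X$ from its remaining spikes.
If all of $Q$ lingers in the original network, the two networks agree up to $s_k$.

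In the modified network, the times $s_l$ and the inputs $X_i$ do not depend on the noises of $Q$.
Given all other noises, the potentials $V_i(s_k)$, $i\in Q$, are therefore independent.
By Lemmas~\ref{lem:lor} and~\ref{lem:quiet}(c), each one whose input satisfies \eqref{eq:linger} is positive with probability at most $C\Gamma$.
So the probability that $n_0$ neurons linger is at most
\[
 \binom N{n_0}(C\Gamma)^{n_0}\le\Bigl(\frac{eC\Gamma}{\rho f}\Bigr)^{n_0}\le e^{-\rho fN}.
\]

\emph{The case $\Gamma=0$.}
Now $\Delta>0$ and $P=O(N/\log N)$.
Condition on the patterns, so that $\mathcal H_k$ is a set of vectors $\eta$.
Let $U(t)=Wn(t)$ be the total input on $[0,2k\tau]$, counted from time $0$.
In this part, constants $C'$ may depend on $f$ and $k$.
By \eqref{eq:count} and Gronwall's inequality, $\|d(t)\|\le C'\sqrt N$.
Hence $\|U(t)\|\le C'\sqrt N$, and there are at most $C'N$ spikes in all.

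We first show that few inputs are possible.
Cut $[0,2k\tau]$ into intervals $I$ of a small length $\ell$.
Let $A_I$ consist of the neurons that fire in $I$ or have $\nu_j>\ell^{-1/2}$.
Then $\sum_I\ell|A_I|\le C'\sqrt\ell\,N$.
Outside $A_I$, the excess counts on $I$ are at most $\sqrt\ell$ in modulus.
By \eqref{eq:count} and Gronwall's inequality, the vector of excess counts on $I$ has squared norm at most $C'(|A_I|+\ell N)$.
So $U$ is within $C'\ell^{1/4}\sqrt N$, in $L^2$, of the step function given by its values at the left endpoints.

Moreover, $U(t)$ is within $C_f(P/N)\|n(t)\|=o(\sqrt N)$ of the range of $G$, which has dimension at most $P$.
For any fixed $\delta>0$, we can therefore partition $\mathcal H_k$ into $e^{O(P)}=e^{o(N)}$ cells such that any two members $\eta,\eta^\circ$ of a cell satisfy
\begin{equation}\label{eq:cell}
 \|U-U^\circ\|_{L^2}\le\delta\sqrt N,\quad|s_k-s_k^\circ|\le\delta,\quad\|U(s_k)-U^\circ(s_k^\circ)\|\le\delta\sqrt N .
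\end{equation}

Fix one member $\eta^\circ$ of each cell.
Let $\tilde V_i$ start from the cue and evolve with the fixed input $U_i^\circ$ but with the random excitability $\eta_i$.
These processes are independent.
Consider the neurons outside $S_{k-M}\cup\dots\cup S_k$.
For all but $(M+1)\rho fN$ of them, the last $M$ steps of $U_i^\circ$ are quiet, with $c^2=1-h_i^\circ$ and $\kappa=0$.
For each of those, Lemmas~\ref{lem:lor} and~\ref{lem:quiet}(c) show that
\begin{equation}\label{eq:rest}
 \tilde V_i(s_k^\circ)\in[-5,-\sqrt b/3]
\end{equation}
with probability at least $1-C\Delta$.
By Hoeffding's inequality and a union bound, with probability at least $1-e^{-N/C_f}$ there is no cell in which more than $\rho fN$ of them violate \eqref{eq:rest}.

Finally, take the cell that contains the actual $\eta$.
By \eqref{eq:cell} and Markov's inequality, there is an $R$, depending on $f$ and $k$ but not on $\delta$, with the following property.
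For all but $\rho fN$ neurons, $\|U_i^\circ\|_{L^2}$ and $|U_i^\circ(s_k^\circ)|$ are at most $R$, and
\[
 \|U_i-U_i^\circ\|_{L^2}+|U_i(s_k)-U_i^\circ(s_k^\circ)|+\Bigl|\int_{s_k}^{s_k^\circ}(U_i^\circ)^2\Bigr|\le R\delta .
\]
If such a neuron is regular and satisfies \eqref{eq:rest}, then Lemma~\ref{lem:one}(c) and \eqref{eq:phase} give $|V_i(s_k)-\tilde V_i(s_k^\circ)|\le C_R\delta$.
For small $\delta$ this forces $V_i(s_k)<0$.
Hence $|R_k|\le(M+4)\rho fN\le2M\rho fN$. \qed
\end{proof}

\paragraph{Proof of Theorems~\ref{thm:sharp}(i) and~\ref{thm:noise}.}
Take a union bound in Lemma~\ref{lem:forget} over all cues and all steps in question.
W.h.p.\ $\mathcal G$ holds, and $\mathcal H_k$ implies $|R_k|\le2M\rho fN$ for each of these $k$.
We show that $\mathcal H_k$ then implies $|E_k|\le\theta fN/2$, and hence $\mathcal H_{k+1}$.

Using only indices $l\ge k-4M$, let $F_k$ be the union of the following sets:
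\begin{itemize}
\item the irregular neurons, the sets $B_l$ with $l<k$, and the sets $R_l$ with $l\le k$;
\item the non-nominal members of the pools $S_l$ with $l\le k+1$;
\item the pairwise intersections of these pools.
\end{itemize}
Then $|F_k|\le CM^2\rho fN\le C\Lambda^{-6}fN\le\theta fN/2$.
It remains to check that every $i\notin F_k$ is ready at step $k$.

If $i$ lies in none of $S_{k-M},\dots,S_{k+1}$, this follows from $i\notin R_k$.
Otherwise $i$ lies in one such pool $S_p$, is nominal, and lies in no other pool with index in $[k-4M,k+1]$.
If $p=1$, the cue makes it ready at step $1$.
If $p>1$, put $r=\max(1,p-1-M)$.
Then $V_i(s_r)=-1$ if $r=1$, and $V_i(s_r)\le0$ otherwise, because $i\notin R_r$.
The steps $r,\dots,p-2$ are quiet for $i$, with $|c-1|\le\gamma$.
Lemma~\ref{lem:quiet}(b) gives $|V_i(s_{p-1})+1|\le C\gamma\le\gamma^{3/4}$, so $i$ is ready at step $p-1$.
In both cases, Lemma~\ref{lem:step} keeps it ready at each later step up to $k$.

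Since $\mathcal H_1=\mathcal G$, induction shows that Lemma~\ref{lem:step} applies at every step in question.
Each step has at most $\theta fN\le\varepsilon fN$ erring neurons, and the timing errors are at most $C\gamma^{1/4}\le\varepsilon$. \qed

\section{Failure above capacity}
\label{app:fail}
Let $P\le N$.
We work on the event that $\|W\|\le18J$ and \eqref{eq:noise} holds.
Consider any initial state and an interval of length $T$, contained in $[0,N^q]$ if $\Gamma>0$.
Let $A$ consist of the neurons that fire in it or have $\nu_j>0$.
The excess count $d$ is supported on $A$.
So \eqref{eq:count} and Gronwall's inequality bound $\|Wd(t)\|^2$ by $C_T(|A|+\sum_{j\in A}|h_j|+\Gamma N)$.
Applying Lemma~\ref{lem:one}(b) to each silent neuron with $\zeta_i<1$ and summing, we obtain
\begin{equation}\label{eq:silent}
 \sum_{i\text{ silent},\ \zeta_i<1}\Bigl[\Bigl(\eta_i+h_i-\frac{\pi^2}{T^2}\Bigr)^+\Bigr]^2
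 \le C_T\Bigl(|A|+\sum_{j\in A}|h_j|+\Gamma N\Bigr).
\end{equation}
The further events used below concern only $\eta$ and $h$.
The conclusions therefore hold for all initial states and intervals at once.

\paragraph{Proof of Theorem~\ref{thm:sharp}(ii).}
Put $T=\pi/\sqrt b$.
Define $\beta>0$ by $1-3\beta=(1+3b)^2/(1+\varepsilon)$, and let $u=\sqrt{2(1-3\beta)\Lambda}$.
By \eqref{eq:sigma}, $u\sigma\ge1+3b$.
For small $f$, Lemma~\ref{lem:frozen} and Gaussian tail estimates give, w.h.p.,
\[
 \#\{i:h_i\ge u\sigma\}\ge f^{1-2\beta}N,\qquad\sum_j(|h_j|-2u\sigma)^+\le\sigma fN .
\]
Also w.h.p., at most $C\Delta N$ neurons have $|\eta_i+1|>b$.

Suppose that fewer than $f^{1-\beta}N$ neurons fire in the interval.
Then $|A|\le2f^{1-\beta}N$, and the right side of \eqref{eq:silent} is at most $Cu\sigma f^{1-\beta}N$.
On the other hand, at least $\frac12f^{1-2\beta}N$ silent neurons have $h_i\ge u\sigma$, $\eta_i\ge-1-b$ and $\zeta_i<1$.
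Each contributes at least $(u\sigma-1-2b)^2\ge(bu\sigma/2)^2$ to the left side.
Since $u\sigma\ge1$, this gives $f^{-\beta}\le C$, which is false for small $f$.

Finally, recall of $K=\lceil2T/\tau\rceil$ steps would last at least the time $T$ and involve at most $3KfN<f^{1-\beta}N$ firing neurons. \qed

\paragraph{Proof of Theorem~\ref{thm:all}.}
By \eqref{eq:sigma}, a large constant $C$ in the theorem makes $\sigma$ as large as we wish.
By Lemma~\ref{lem:frozen}, w.h.p.\ $\sum_j|h_j|\le\sigma N$, and at least $(1-\delta)N/2$ neurons have $h_i\ge\delta\sigma$.
For large $\sigma$, w.h.p.\ all but $\delta N/4$ of these satisfy $\eta_i+h_i-\pi^2/T^2\ge\delta\sigma/2$.
By \eqref{eq:silent}, at most $4C_T(1+\sigma)N/(\delta\sigma)^2\le\delta N/4$ of the latter are silent.
So at least $(\frac12-\delta)N$ neurons fire. \qed

\end{document}
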